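# Sharp tolerances for approximate projections in convex-constrained monotone nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

This work asks how inexact the projections may be in the framework of Gonçalves and Menezes for continuous monotone equations on a compact convex set $C\subset\mathbb R^n$, $n\ge2$. The projection error is bounded by $\theta<1$ times the squared distance from the iterate to the separating hyperplane. If $\dim C\ge2$, we prove that the framework converges for all maps with a given unique solution if and only if $\theta\le(1+s)/2$, where $s$ is the Minkowski symmetry of $C$ about that solution. In particular, the convergence theorem stated for all $\theta<1$ fails above $1/2$. For sufficiently short steps, convergence extends beyond $1/2$ by an amount that depends on $m=\lfloor n/2\rfloor$. If all solutions are interior, the framework converges for $\theta<(m+1)/(2m)$. For an arbitrary nonempty solution set, its constant-step steepest descent instance, projecting onto $C$, reaches any prescribed residual for $\theta<m/(2m-1)$. For $n\ge4$, neither constant can be increased. Both come from Fejér's inequality for nonnegative trigonometric polynomials.

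**Keywords:** Monotone nonlinear equations; approximate projection; global convergence; conditional gradient method; Minkowski symmetry; Fejér kernel.

## 1 Introduction

Let $C\subset\mathbb R^n$, $n\ge2$, be a compact convex set and let $F:\mathbb R^n\to\mathbb R^n$ be continuous and monotone. We study the problem of finding $x_*\in C$ such that

$$F(x_*)=0. \tag{1}$$

Its solution set $C^*$ is assumed to be nonempty throughout.

Hyperplane projection methods for (1) go back to [9, 10]. Each iteration projects $x_k$ onto a half-space $H_k\supset C^*$, obtaining a point $w_k$, and then restores feasibility. Gonçalves and Menezes [7] proposed a framework in which the second projection is approximate. It may be computed by the conditional gradient (CondG) method [6], stopped once its gap is at most $\theta\|x_k-w_k\|^2$. Theorem 3 of [7] asserts convergence for every $\theta<1$. However, inequality (20) in its analysis uses half of the stated tolerance, so the proof covers only $\theta<1/2$. For variational inequalities, Díaz Millán, Ferreira and Ugon [4] use a related criterion, with $\|x_{k+1}-x_k\|^2$ in place of $\|x_k-w_k\|^2$. Their convergence results also require a tolerance below $1/2$.

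This work asks what happens between $1/2$ and $1$, where the distance to a solution may increase. We know of no earlier proof or counterexample for the framework in this range. With $m:=\lfloor n/2\rfloor$, the answer has three parts.

1. For arbitrary admissible directions, a unique solution and $\dim C\ge2$, the exact condition is $\theta\le(1+s)/2$, where $s$ is the symmetry of $C$ about the solution (Theorems 4 and 9). Beyond it, the steepest descent instance can cycle on a linear system whose matrix is nearly a multiple of the identity.
2. If $C^*\subset\operatorname{int}C$ and the directions are short enough, the framework converges for $\theta<(m+1)/(2m)$, whatever the shape of $C$ (Theorem 7).
3. For any $C^*$, the steepest descent instance with a small enough constant step, projecting onto $C$, reaches a prescribed residual for $\theta<m/(2m-1)$ (Theorem 8).

For $n\ge4$, the last two constants cannot be increased (Theorem 10). They equal $1$ for $n=2,3$, and they equal $3/4$ and $2/3$ for $n=4,5$. They arise because short steps eventually follow a rotation with at most $m$ frequencies, and the convex hull of such a motion has symmetry at least $1/m$ about its center.

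Section 2 collects definitions and a trigonometric inequality. Section 3 states the framework and treats arbitrary directions, and Section 4 treats short steps. The examples showing sharpness are in Section 5, and Section 6 contains final remarks.

## 2 Notation and preliminary results

This section fixes the notation and proves the inequality behind the dimension-dependent constants.

We write $P_\Omega$ for the projection onto a closed convex set $\Omega$, and $\operatorname{ri}\Omega$ for its relative interior. Recall that $C^*$ is compact and convex. We also use Minty's lemma: for $x\in C$ and $v\in\mathbb R^n$, the inequality $\langle v+F(x),x-y\rangle\le0$ holds for all $y\in C$ if and only if $\langle v+F(y),x-y\rangle\le0$ does.

**Definition 1** ([7]). *A point $x$ is an $\varepsilon$-approximate projection of $w$ onto $\Omega$ if*

$$x\in\Omega\qquad\text{and}\qquad\langle x-w,x-y\rangle\le\varepsilon,\quad\forall\,y\in\Omega. \tag{2}$$

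**Definition 2** (see [1]). *The symmetry of $C$ about $x\in C$ is*

$$\operatorname{sym}(x):=\max\{s\in[0,1]:\ x-s(y-x)\in C\ \text{ for all }y\in C\}.$$

It equals $1$ exactly when $C$ is centrally symmetric about $x$, and it vanishes on the relative boundary of $C$.

For $\omega_j=j$, the next lemma is due to Fejér [5]. The version for arbitrary frequencies is in substance the packing bound of Kolountzakis and Révész [8]. We include a proof.

**Lemma 1.** *Let $\omega_1,\dots,\omega_\ell>0$ and $f(t)=\sum_{j=1}^\ell(c_je^{i\omega_jt}+\bar c_je^{-i\omega_jt})$. Then $\inf_{\mathbb R}f\le-f(0)/\ell$.*

*Proof.* Let $b:=-\inf f$. For a trigonometric polynomial $T$, let $N(T)^2$ be the mean value over $\mathbb R$ of $(b+f)|T|^2$. Since $b+f\ge0$, $N$ is a seminorm. For finite $S\subset\mathbb R$ and $T_S(t):=\sum_{u\in S}e^{iut}$, we have

$$N(T_S)^2=b|S|+\sum_{j=1}^\ell(c_j+\bar c_j)\,|S\cap(S+\omega_j)|.$$

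Go through $S$ in increasing order, giving each $u$ one of $\ell+1$ colors not used by $u-\omega_1,\dots,u-\omega_\ell$. Each color class $S'$ satisfies $N(T_{S'})^2=b|S'|$. The triangle and Cauchy–Schwarz inequalities then give $N(T_S)^2\le(\ell+1)b|S|$.

The group generated by the $\omega_j$ is isomorphic to some $\mathbb Z^d$. When $S$ runs through growing cubes in this group, $N(T_S)^2/|S|\to b+f(0)$. Hence $f(0)\le\ell b$. □

## 3 The framework with arbitrary directions

This section recalls the framework of [7] and proves convergence up to the tolerance determined by the symmetry of $C$.

---

**Framework 1.**

**Step 0.** Choose $x_0\in C$, $\eta_1,\eta_2>0$, $\gamma,\sigma\in(0,1)$ and $\theta\in[0,1)$. Set $k=0$.

**Step 1.** Stop if $F(x_k)=0$.

**Step 2.** Choose $d_k$ with

$$\langle F(x_k),d_k\rangle\le-\eta_1\|F(x_k)\|^2,\qquad\|d_k\|\le\eta_2\|F(x_k)\|. \tag{3}$$

**Step 3.** Set $z_k:=x_k+\alpha_kd_k$, where $\alpha_k$ is the largest $\alpha\in\{1,\gamma,\gamma^2,\dots\}$ with

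$$-\langle F(x_k+\alpha d_k),d_k\rangle\ge\sigma\alpha\|d_k\|^2. \tag{4}$$

**Step 4.** Set $\xi_k:=\langle F(z_k),x_k-z_k\rangle/\|F(z_k)\|^2$, $w_k:=x_k-\xi_kF(z_k)$ and $H_k:=\{y:\langle F(z_k),y-z_k\rangle\le0\}$. Let $x_{k+1}$ be a $\theta\|x_k-w_k\|^2$-approximate projection of $w_k$ onto $C$ (*variant C*) or onto $C\cap H_k$ (*variant CH*).

**Step 5.** Increase $k$ by one and return to Step 1.

---

**Remark 1.** i) In the notation of [7], $\theta=\bar\mu^2$, and the two variants are the updates (16) and (14) there. ii) A *run* is any sequence allowed by the framework. A finite run ends at a solution, so the convergence proofs consider only infinite runs.

Define

$$a_k:=F(z_k)/\|F(z_k)\|,\qquad r_k:=\|x_k-w_k\|,\qquad e_k:=x_{k+1}-w_k.$$

Then $w_k=x_k-r_ka_k$ and $H_k=\{y:\langle a_k,y-w_k\rangle\le0\}$, and monotonicity gives $C^*\subset H_k$. Moreover,

$$0<r_k\le\|x_k-z_k\|\le\eta_2\|F(x_k)\|,\qquad r_k\|F(z_k)\|\ge\sigma\|x_k-z_k\|^2. \tag{5}$$

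The usual analysis tests (2) at a solution. We test it at a point on the far side of the solution.

**Lemma 2.** *Let $x_*\in C^*$ and $s\in[0,1]$, and suppose that $x_*-s(x_j-x_*)\in C$ for $j=k,k+1$. Then, in both variants,*

$$\|x_{k+1}-x_*\|^2\le\|x_k-x_*\|^2-\Big(1-\frac{2\theta}{1+s}\Big)r_k^2-\frac{1-s}{1+s}\|e_k\|^2. \tag{6}$$

*Proof.* Translate so that $x_*=0$. Since $\langle a_k,w_k\rangle\ge0$, we have $\|w_k\|^2\le\|x_k\|^2-r_k^2$, and therefore

$$\|x_{k+1}\|^2\le\|x_k\|^2-r_k^2+2\langle e_k,x_{k+1}\rangle-\|e_k\|^2. \tag{7}$$

Thus it suffices to prove that $(1+s)\langle e_k,x_{k+1}\rangle\le\theta r_k^2+s\|e_k\|^2$. In variant C, this follows from (2) with $y=-sx_{k+1}$.

In variant CH, $\beta:=-\langle a_k,e_k\rangle$ lies in $[0,\|e_k\|]$. Put $t:=\beta/(r_k+\beta)$ and $p:=x_{k+1}+t(x_k-x_{k+1})$. Then $\langle a_k,p\rangle=\langle a_k,w_k\rangle\ge0$, so $-sp\in C\cap H_k$. Taking $y=-sp$ in (2) gives

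$$(1+s)\langle e_k,x_{k+1}\rangle\le\theta r_k^2+s\,\frac{r_k\beta^2+\beta\|e_k\|^2}{r_k+\beta}\le\theta r_k^2+s\|e_k\|^2.\qquad\square$$

The next lemma is the standard part of the analysis; compare [7, 9].

**Lemma 3.** *If $r_k\to0$, then $F(x_k)\to0$ and $\operatorname{dist}(x_k,C^*)\to0$. If, in addition, $\theta\le1/2$ or $\sum r_k^2<\infty$, then $\{x_k\}$ converges to a solution.*

*Proof.* By (5), $\{z_k\}$ is bounded and $x_k-z_k\to0$. If $\alpha_k=1$, then $\eta_1\|F(x_k)\|\le\|d_k\|=\|x_k-z_k\|$. Otherwise, (4) fails at $z_k':=x_k+(\alpha_k/\gamma)d_k$, which together with (3) yields

$$(\eta_1/\eta_2)\|F(x_k)\|\le\|F(x_k)-F(z_k')\|+\sigma\|x_k-z_k'\|.$$

Uniform continuity on bounded sets gives $F(x_k)\to0$, so every cluster point is a solution. Under either additional hypothesis, (6) with $s=0$ shows that $\|x_k-x_*\|$ converges for every $x_*\in C^*$. Take $x_*$ to be a cluster point. □

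**Theorem 4.** *Suppose that $2\theta\le1+\operatorname{sym}(x_*)$ for some $x_*\in C^*$. Then every infinite run of either variant satisfies $F(x_k)\to0$. It converges to a solution if the inequality is strict, if $\theta\le1/2$, or if $C^*=\{x_*\}$.*

*Proof.* Inequality (6) holds for all $k$ with $s=\operatorname{sym}(x_*)$. If $2\theta<1+s$, it gives $\sum r_k^2<\infty$. If $2\theta=1+s$, then $s<1$, so (6) shows that $\|x_k-x_*\|$ converges and $e_k\to0$. Now (7) gives $r_k\to0$. In both cases Lemma 3 applies. □

## 4 The framework with short steps

This section shows that tolerances above $1/2$ are admissible without any symmetry of $C$, provided that $\eta_2$ is small. We compare the runs with a continuous-time system, as in the differential inclusion method [2].

### 4.1 Limiting orbits

An *orbit* is a Lipschitz curve $x:\mathbb R\to C$ such that, for almost every $t$,

$$\langle\dot x(t)+F(x(t)),x(t)-y\rangle\le0,\quad\forall\,y\in C. \tag{8}$$

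Let $M$ be the union of all orbits. Solutions are constant orbits, so $C^*\subset M$. In this section we translate so that $0\in C^*$, and we put $E:=\operatorname{span}M$.

Part (a) below is a version of the description of limit sets of contraction semigroups by Dafermos and Slemrod [3].

**Lemma 5.** *There are a skew-symmetric matrix $A$ with range $W\subset E$ and a linear map $B:E\to E^\perp$ with the following properties, where $K:=E\cap W^\perp$ and $\dim W=2\ell$.*

*(a) $M$ is compact and convex, and the orbits are the curves $e^{-tA}x$ with $x\in M$.*

*(b) $F=A+B$ on $M$, and $\langle Bx,y\rangle\ge0$ for all $x\in M$ and $y\in C$.*

*(c) If $\ell\ge1$, then $P_Kx-\ell^{-1}P_Wx\in M$ for all $x\in M$. For any $\ell$, we have $P_KM\subset M$ and $K\cap\operatorname{ri}M\ne\emptyset$.*

*Proof.* (a) For two orbits $x$ and $x'$, monotonicity and (8) show that $\varphi(t):=\|x(t)-x'(t)\|$ is nonincreasing. Choose $t_j\to-\infty$ such that $p_j:=t_j-t_{j+1}\to\infty$ and $(x(t_j),x'(t_j))$ converges. Time shifts of orbits are orbits. Hence, for fixed $t$ and large $j$,

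$$\|x(t+p_j)-x(t)\|\le\|x(t_j)-x(t_{j+1})\|\to0,$$

and likewise for $x'$. Thus $\varphi(t+p_j)\to\varphi(t)$, which forces $\varphi$ to be constant.

Consequently, motion along orbits defines a group of isometries of $M$ fixing $0$. These isometries preserve inner products, so they extend to a continuous one-parameter orthogonal group $e^{-tA}$ on $E$. Set $A=0$ on $E^\perp$. By Minty's lemma, $x\in M$ if and only if every $x_t:=e^{-tA}x$ lies in $C$ and satisfies

$$\langle F(y),x_t-y\rangle+\langle Ax_t,y\rangle\le0,\quad\forall\,y\in C.$$

These conditions are closed and convex in $x$.

(b) For $x\in M$, put $\nu(x):=F(x)-Ax$. By (8), $\langle\nu(x),y-x\rangle\ge0$ for all $y\in C$. If also $y\in M$, then

$$\langle\nu(x),y-x\rangle+\langle\nu(y),x-y\rangle=-\langle F(x)-F(y),x-y\rangle\le0,$$

so both terms on the left vanish. Since $0\in M$, it follows that $\nu(x)\in E^\perp$, that $\langle\nu(x),y\rangle\ge0$ on $C$, and that $\langle F(x),x\rangle=0$.

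Monotonicity now reads $\langle F(y),y-x\rangle-\langle F(x),y\rangle\ge0$ for $x\in M$ and $y\in\mathbb R^n$. Let $(\bar x,\bar f)$ be a convex combination of pairs $(x,F(x))$ with $x\in M$. Since $\bar f-A\bar x\in E^\perp$, we have $\langle\bar f,\bar x\rangle=0$. Averaging therefore gives $\langle F(y)-\bar f,y-\bar x\rangle\ge0$ for all $y$. Letting $y$ approach $\bar x$ along arbitrary rays, we obtain $F(\bar x)=\bar f$. Hence $\nu$ is affine on $M$. As $\nu(0)=0$, it extends to the required linear map $B$.

(c) The claims are trivial if $\ell=0$. Otherwise, for every $v\in\mathbb R^n$, Lemma 1 applies to $f(t)=\langle v,e^{-tA}P_Wx\rangle$ and gives

$$\inf_t\,\langle v,e^{-tA}x\rangle\le\langle v,P_Kx-\ell^{-1}P_Wx\rangle.$$

By separation, $P_Kx-\ell^{-1}P_Wx\in M$. The point $P_Kx$ is a proper convex combination of this point and $x$. So it lies in $M$, and it lies in $\operatorname{ri}M$ whenever $x$ does. □

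Let $L:=\max\{\|F(x)\|:\operatorname{dist}(x,C)\le1\}$.

**Lemma 6.** *Consider variant C, or assume that $C^*\cap\operatorname{int}C\neq\emptyset$ and consider either variant.*

*(a) There is $\kappa$, depending only on $F$ and $C$, such that every run with $\eta_2L\le1$ admits numbers $h_k\ge\xi_k$, equal to $\xi_k$ in variant C, for which*

$$\|x_{k+1}-x_k\|\le\kappa\min\{h_k,\eta_2\},\qquad\langle x_{k+1}-x_k+h_kF(y),x_{k+1}-y\rangle\le\kappa\eta_2h_k,\quad\forall\,y\in C. \tag{9}$$

*(b) Let $X$ be the piecewise linear curve taking the value $x_k$ at time $h_0+\dots+h_{k-1}$. Take a sequence of runs with $\eta_2\to0$, each with $\sum h_k=\infty$, with curves $X^j$, and let $T_j\to\infty$. Then a subsequence of $X^j(T_j+\cdot)$ converges to an orbit, uniformly on bounded intervals.*

*Proof.* (a) By (5), $r_k\le\|x_k-z_k\|\le\eta_2L\le1$, and so $\|F(z_k)\|\le L$. Write $v_k:=x_{k+1}-x_k$. We claim that there is $h_k\ge\xi_k$ such that

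$$\langle v_k+h_kF(z_k),x_{k+1}-y\rangle\le\theta r_k^2,\quad\forall\,y\in C, \tag{10}$$

and that $\|v_k\|=O(r_k)$. In variant C, (10) is (2) with $h_k=\xi_k$, and $y=x_k$ gives $\|v_k\|\le2r_k$.

In variant CH, let $C$ contain the closed ball of radius $\rho$ about $x_*\in C^*$. Then $\hat y:=x_*-\rho a_k\in C$ satisfies $\langle a_k,\hat y-w_k\rangle\le-\rho$. Slater's condition thus holds for the minimization of $\langle e_k,\cdot\rangle$ over $C\cap H_k$, and there is $\beta\ge0$ with

$$\langle e_k,y-x_{k+1}\rangle+\beta\langle a_k,y-w_k\rangle\ge-\theta r_k^2,\quad\forall\,y\in C.$$

Since $x_{k+1}\in H_k$, this implies (10) with $h_k=(r_k+\beta)/\|F(z_k)\|$. Next, the point $y:=x_k+r_k(\hat y-x_k)/(r_k+\rho)$ lies in $C\cap H_k$, and $\|y-w_k\|\le r_k(1+\operatorname{diam}C/\rho)$. By (2), $\|e_k\|^2\le\|e_k\|\|y-w_k\|+r_k^2$. Hence $\|v_k\|\le r_k(3+\operatorname{diam}C/\rho)$, which proves the claim.

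In both variants, $r_k\le h_k\|F(z_k)\|$, so (10) with $y=x_k$ gives $\|v_k\|\le2Lh_k$. Finally, $\theta r_k^2\le\eta_2L^2h_k$, and monotonicity gives

$$\langle F(z_k)-F(y),x_{k+1}-y\rangle\ge-2L\|x_{k+1}-z_k\|=-O(\eta_2).$$

Substituting these bounds into (10) proves (9).

(b) The curves are $\kappa$-Lipschitz, so a subsequence converges locally uniformly to a Lipschitz curve $x:\mathbb R\to C$. By (9), $\langle\dot X^j+F(y),X^j-y\rangle\le O(\eta_2)$ almost everywhere. Integrating and passing to the limit, we get

$$\tfrac12\|x(t')-y\|^2-\tfrac12\|x(t)-y\|^2+\int_t^{t'}\langle F(y),x(\tau)-y\rangle\,d\tau\le0$$

for all $t<t'$ and $y\in C$. Differentiation and Minty's lemma give (8). □

### 4.2 Convergence results

Recall that $m=\lfloor n/2\rfloor$, so that $\ell\le m$ in Lemma 5.

**Theorem 7.** *Suppose that $C^*\subset\operatorname{int}C$ and $\theta<(m+1)/(2m)$. There is $\bar\eta>0$, depending only on $F$, $C$ and $\theta$, such that every infinite run of either variant with $\eta_2\le\bar\eta$ converges to a solution.*

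*Proof.* Since $0\in\operatorname{int}C$, Lemma 5(b) gives $B=0$. Hence $C^*=M\cap K$, and Lemma 5(c) shows that $P_{C^*}=P_K$ on $M$.

Fix $s\in(0,1/m)$ with $2\theta<1+s$. Let $x\in M$ and $c:=P_{C^*}x$. By Lemma 5(c) and convexity, $c-m^{-1}(x-c)\in C$. As $c\in\operatorname{int}C$, it follows that $c-s(x-c)\in\operatorname{int}C$. By compactness, there is $\delta>0$ such that

$$P_{C^*}x-s(x'-P_{C^*}x)\in C\qquad\text{whenever }\operatorname{dist}(x,M)\le\delta\text{ and }\|x'-x\|\le\delta.$$

If $\eta_2$ is small enough, then $\|x_{k+1}-x_k\|\le\delta$ by (9), and every run with $\sum h_k=\infty$ satisfies $\operatorname{dist}(x_k,M)\le\delta$ for all large $k$. Indeed, otherwise Lemma 6(b) would produce an orbit passing at distance at least $\delta$ from $M$. For such a run and large $k$, Lemma 2 with $x_*=P_{C^*}x_k$ yields

$$\operatorname{dist}(x_{k+1},C^*)^2\le\operatorname{dist}(x_k,C^*)^2-\Big(1-\frac{2\theta}{1+s}\Big)r_k^2.$$

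Hence $\sum r_k^2<\infty$. The same holds if $\sum h_k<\infty$, because $r_k\le Lh_k$. Lemma 3 completes the proof. □

When solutions lie on the boundary, $F$ may have a component $Bx$ normal to the orbits. This component enlarges the permitted error without moving the iterate, and the threshold changes.

**Theorem 8.** *Suppose that $\theta<m/(2m-1)$, and let $\epsilon>0$. There is $\bar\lambda>0$, depending only on $F$, $C$, $\theta$ and $\epsilon$, such that every run of variant C with $d_k=-\lambda F(x_k)$ and $0<\lambda\le\bar\lambda$ contains a point with $\|F(x_k)\|\le\epsilon$.*

*Proof.* Otherwise there is a sequence of infinite runs with $\lambda\to0$ along which $\|F(x_k)\|>\epsilon$ for all $k$. All asymptotic notation below refers to $\lambda\to0$ and is uniform in $k$. By uniform continuity, for small $\lambda$ we have $\alpha_k=1$, $F(z_k)=F(x_k)+o(1)$ and $\xi_k=\lambda(1+o(1))$.

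*Choice of test points.* We define $Y:=pP_K-qP_W$, with $0\le p<1$ and $0\le q\le1$, so that $YM\subset pM$ and

$$\theta<\frac{1+q}{2},\qquad\text{and either}\quad\theta<1-p\quad\text{or}\quad BP_K=0. \tag{11}$$

- If $\ell=0$, take $p=0$ and $q=1$, so that $Y=0$.
- If $1\le\ell\le m-1$, take $p=\ell/(2\ell+1)$ and $q=p/\ell$. Then $(1+q)/2=1-p=(\ell+1)/(2\ell+1)\ge m/(2m-1)$.
- If $\ell=m$, then $K=\{0\}$ or $E=\mathbb R^n$, so $BP_K=0$. Take $q=p/m$ with $p$ close to $1$, using $(m+1)/(2m)\ge m/(2m-1)$.

In the last two cases, $YM\subset pM$ by Lemma 5(c). Fix $\bar y\in K\cap\operatorname{ri}M$ and $\delta\in(0,1-p)$, and put

$$y(x):=\delta\bar y+Yx,\qquad\Phi(x):=\tfrac12\langle x,(I-Y)x\rangle-\delta\langle\bar y,x\rangle.$$

The map $y(\cdot)$ takes values in $E$, and $y(M)$ is a compact subset of $\operatorname{ri}M$. Hence $y(x)\in M$ for all $x$ near $M$.

*One iteration.* Suppose that $y:=y(x_k)\in M$, and write $f:=F(x_k)$ and $v:=x_{k+1}-x_k=O(\lambda)$. Condition (2) can be written as

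$$\langle v,x_{k+1}-y\rangle+\xi_k\langle F(z_k),v\rangle+r_k^2+\xi_k\langle F(z_k),z_k-y\rangle\le\theta r_k^2.$$

Since $\nabla\Phi(x_k)=x_k-y$, the first term equals $\Phi(x_{k+1})-\Phi(x_k)+\frac12\langle v,(I+Y)v\rangle$.

Next, $Ay=-qAx_k$, so Lemma 5(b) gives $\langle F(y),x_k\rangle=\langle By,x_k\rangle\ge0$. Also $\langle F(y),y\rangle=0$. Therefore, by monotonicity,

$$\langle F(z_k),z_k-y\rangle\ge\langle F(y),z_k-y\rangle\ge-\lambda\langle F(y),f\rangle.$$

As $r_k^2=\lambda^2(\|f\|^2+o(1))$, we conclude that

$$\Phi(x_{k+1})-\Phi(x_k)\le\lambda^2\big[\Psi(x_k,v/\lambda)+o(1)\big], \tag{12}$$

where

$$\Psi(x,u):=-\tfrac12\langle u,(I+Y)u\rangle-\langle F(x),u\rangle+(\theta-1)\|F(x)\|^2+\langle F(y(x)),F(x)\rangle.$$

*Passing to the limit.* Fix $T>0$. Since $\Phi$ is bounded on $C$, each run contains arbitrarily late blocks of $\lceil T/\lambda\rceil$ iterations over which $\Phi$ decreases by at most $\lambda^2$. Choose one such block in each run, starting after time $1/\lambda$. By Lemma 6(b), along a subsequence the interpolated blocks converge uniformly to an orbit $x(t)$ on $[0,T]$. In particular, (12) eventually holds throughout the blocks.

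The derivatives of the interpolations are bounded, so they converge weakly in $L^2$ to $\dot x=-Ax$. Because $I+Y$ is positive semidefinite, $\Psi$ is concave in $u$. Sum (12) over the block and divide by $\lambda$. Weak upper semicontinuity gives

$$0\le\int_0^T\Psi(x(t),-Ax(t))\,dt. \tag{13}$$

Put $b_K:=BP_Kx(t)$, which is constant, and $b_W:=BP_Wx(t)$. The ranges of $A$ and $B$ are orthogonal, so the integrand equals

$$\Big(\theta-\frac{1+q}2\Big)\|Ax\|^2+(\theta-1+p)\|b_K\|^2+(\theta-1-q)\|b_W\|^2+(2\theta-2+p-q)\langle b_K,b_W\rangle+\delta\langle B\bar y,Bx\rangle.$$

We also have $\|F(x)\|^2=\|Ax\|^2+\|b_K+b_W\|^2\ge\epsilon^2$. By (11), the integrand is therefore at most

$$-c\epsilon^2+c'\langle b_K,b_W\rangle+\delta L^2,$$

where $c>0$ and $c'$ depend only on $\theta,p,q$. Since $A$ is invertible on $W$, the integral $\int_0^Tb_W\,dt$ is bounded uniformly in $T$ and in the orbit. Choosing first $\delta<c\epsilon^2/L^2$ and then $T$ large contradicts (13). □

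## 5 Some instances that fail to converge

This section shows that the bounds above are sharp. All the examples use affine maps and steepest descent directions.

### 5.1 Cycles of length two

**Theorem 9.** *Let $\dim C\ge2$, $x_*\in C$ and $1+\operatorname{sym}(x_*)<2\theta<2$. Fix $\sigma$, $\gamma$ and a variant. There are $\Lambda>0$ and a matrix $Q$, arbitrarily close to $I$, such that for $F(x)=\Lambda Q(x-x_*)$ some run with $d_k=-F(x_k)$ alternates between two points different from $x_*$.*

*Proof.* Let $x_*=0$ and fix $s$ with $\operatorname{sym}(0)<s<2\theta-1$. The set of $p\in C$ with $-sp\notin C$ is nonempty and open in $C$, so it contains some $p\in\operatorname{ri}C$. Separating $-sp$ from $C$ and rescaling, we find $b$ with

$$\langle b,p\rangle=1,\qquad\langle b,p-y\rangle<1+s,\quad\forall\,y\in C.$$

Choose a unit vector $u\in\operatorname{span}C$ orthogonal to $p$. For small $t>0$, the points $x^\pm:=p\pm tu$ lie in $C$ and are linearly independent.

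*The half-spaces.* Let $\beta:=ct$, with $c=0$ in variant C and $c=1+\|b\|$ in variant CH. Put

$$g^\pm:=\frac{\pm2tu+\delta^\pm b}{1+\beta},$$

where $\delta^\pm$ is chosen so that $\langle g^\pm,x^\pm\rangle=\|g^\pm\|^2$. After the substitution $\delta^\pm=\hat\delta t^2$ and division by $t^2$, this equation reduces at $t=0$ to $2+\hat\delta=4$. The implicit function theorem thus gives a solution $\delta^\pm=2t^2+O(t^3)$.

The point $w^\pm:=x^\pm-g^\pm$ is the projection of $x^\pm$ onto $\{y:\langle g^\pm,y\rangle\le0\}$, and

$$\|x^\pm-w^\pm\|^2=4t^2+O(t^3),\qquad x^\mp-w^\pm=\delta^\pm b-\beta g^\pm.$$

Define the continuous functions

$$\Gamma^\pm(w):=\max_{y\in C}\,\langle x^\mp-w+\beta g^\pm,x^\mp-y\rangle+\beta\langle g^\pm,w-x^\mp\rangle.$$

They bound $\langle x^\mp-w,x^\mp-y\rangle$ for all $y\in C$ in variant C, and for all $y\in C$ with $\langle g^\pm,y-w\rangle\le0$ in variant CH. We have

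$$\Gamma^\pm(w^\pm)\le2(1+s)t^2+O(t^3),\qquad\langle g^\pm,x^\mp-w^\pm\rangle=4(\pm\langle b,u\rangle-c)t^3+O(t^4).$$

Hence we can fix $t$ so small that, for $w=w^\pm$,

$$\Gamma^\pm(w)<\theta\|x^\pm-w\|^2\qquad\text{and, in variant CH,}\qquad\langle g^\pm,x^\mp-w\rangle<0. \tag{14}$$

*The map.* Take a matrix $G$ with $Gx^\pm=g^\pm$. For small $\tau>0$, let $Q:=\frac12\big(I+(I-4\tau G)^{1/2}\big)$, defined by the binomial series. Then $Q(I-Q)=\tau G$, and $Q\to I$ as $\tau\to0$. The points $z^\pm:=(I-Q)x^\pm$ tend to $0$ and satisfy $Qz^\pm=\tau g^\pm$. Fix $\tau$ so small that:

- $\|Q-I\|<1-\gamma$;
- $\langle g^\pm,Qx^\pm\rangle>0$;
- (14) holds when $w$ is the projection of $x^\pm$ onto $\{y:\langle g^\pm,y-z^\pm\rangle\le0\}$.

Finally, let $\Lambda=\gamma^{-N}$ and $F=\Lambda Q$, which is strongly monotone. At $x=x^\pm$, test (4) reads

$$\|Qx\|^2-\alpha\Lambda\langle Q^2x,Qx\rangle\ge\sigma\alpha\|Qx\|^2.$$

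For $\alpha\ge\gamma^{N-1}$, the left side is negative. For $\alpha=\gamma^N$, it equals $\tau\langle g^\pm,Qx^\pm\rangle$, so the test holds if $N$ is large. Therefore $x_k=x^\pm$ gives $z_k=z^\pm$, and by (14) the choice $x_{k+1}=x^\mp$ is admissible. □

Theorems 4 and 9 together give the exact condition announced in the introduction. In particular, in every dimension $n\ge2$, the largest tolerance valid for all problems with compact $C$ is $\theta=1/2$, that is, $\bar\mu=1/\sqrt2$.

The CondG method itself can produce such errors.

**Example 1.** Let

$$C=\{(u,v):|u|\le v\le1\},\qquad F(u,v)=(0.9u,\,0.99v).$$

Use variant C with $d_k=-F(x_k)$, $\sigma\le10^{-2}$ and $\bar\mu=0.8$, so that $\theta=0.64$. Compute each projection by the CondG method with exact line search, started at $x_k$.

Take $x_0=(t,1)$ with $t^2=0.077$. Then $\alpha_0=1$, $\xi_0=200/9$ and $w_0=(-t,0.78)$, and the tolerance is $\theta r_0^2=0.228096$. At $x_0$, the linear oracle returns $(-1,1)$ and the gap is $2t(1+t)>0.7$, so CondG moves to $(-t,1)$. There the gap is $0.22$, and CondG stops. By symmetry, $x_k=((-1)^kt,1)$ for all $k$, although the only solution is the origin.

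### 5.2 Short steps

**Theorem 10.** *Let $n\ge4$ and $\theta<1$. In each case below there are a compact convex set $C$ with nonempty interior and a nonsingular monotone linear map $F$, with $C^*=\{0\}$, having the following property. For all small $\lambda$, there is a run with $d_k=-\lambda F(x_k)$ along which $\|F(x_k)\|$ equals a positive constant independent of $\lambda$.*

*(a) $\theta>(m+1)/(2m)$. Here $0\in\operatorname{int}C$, and the run is admissible for both variants.*

*(b) $\theta>m/(2m-1)$. Here $0$ lies on the boundary of $C$, and the run is of variant C.*

*Proof.* It suffices to treat $n=2m$. For odd $n$, append a coordinate on which $F$ is the identity, multiply $C$ by $[-1,1]$, and keep that coordinate equal to zero.

On $\mathbb C^\ell=\mathbb R^{2\ell}$, let $(Ax)_j:=-ijx_j$. Define $u(t):=(\rho_je^{ijt})_{j=1}^\ell$, where $j^2\rho_j^2=2\big(1-j/(\ell+1)\big)$. Then $\dot u=-Au$ and $\|Au\|^2=\ell$. The convex hull $U$ of this curve is compact. It contains $0$ in its interior, since every nonzero linear functional changes sign on the curve. The Fejér kernel $1+\sum_jj^2\rho_j^2\cos j\tau$ is nonnegative, so

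$$\langle-A^2u(t),u(t)-y\rangle\le\max_\tau\sum_{j=1}^\ell j^2\rho_j^2(1-\cos j\tau)\le\ell+1,\quad\forall\,y\in U. \tag{15}$$

In both constructions $F$ is skew-symmetric and $\|F(x_k)\|$ is a positive constant. For small $\lambda$, this gives $\alpha_k=1$, $\xi_k=\lambda+O(\lambda^3)$ and

$$w_k=x_k-\lambda Fx_k+\lambda^2F^2x_k+O(\lambda^3),\qquad r_k^2=\lambda^2\|Fx_k\|^2+O(\lambda^4).$$

(a) Take $\ell=m$, $F=A$, $C=U$ and $x_k=u(k\lambda)$. Then $e_k=-\frac12\lambda^2A^2x_k+O(\lambda^3)$. By (15), for all $y\in C$ and small $\lambda$,

$$\langle e_k,x_{k+1}-y\rangle\le\tfrac12(m+1)\lambda^2+O(\lambda^3)<\theta r_k^2.$$

Moreover, $x_{k+1}\in H_k$ when $m\lambda<\pi/2$, because

$$\langle F(z_k),x_{k+1}-z_k\rangle=\sum_jj\rho_j^2\,(j\lambda\cos j\lambda-\sin j\lambda)\le0.$$

(b) Take $\ell=m-1$ and $\nu=1/\sqrt2$, and define

$$F(x,p,q):=(Ax,-\nu q,\nu p),\qquad C:=\{(px,p,q):x\in U,\ 0\le p,q\le1\}.$$

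Let $x_k=(u(k\lambda),1,0)$. Then $\|Fx_k\|^2=m-1/2$ and

$$e_k=\big(-\tfrac12\lambda^2A^2u(k\lambda),\ \tfrac12\lambda^2,\ \nu\lambda\big)+O(\lambda^3).$$

For small $\lambda$, the maximum of $\langle e_k,x_{k+1}-y\rangle$ over $C$ is attained at $y=0$ or at a point of $U\times\{(1,0)\}$. In both cases it is at most $\frac12(\ell+1)\lambda^2+O(\lambda^3)$, by direct computation and by (15), respectively. Since $\ell+1=m<\theta(2m-1)$, this is less than $\theta r_k^2$ for small $\lambda$. □

## 6 Final remarks

For compact constraint sets, we determined the tolerances admitted by the approximate projections of [7]. With arbitrary directions and a unique solution, the threshold is set by the symmetry of $C$ about that solution. With short steps, the worst-case threshold is set by the dimension, and for $n\ge4$ it is lower when boundary solutions are allowed. The value $\bar\mu=0.25$ used in the experiments of [7] lies well inside the safe range.

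Some cases remain open. Theorems 7, 8 and 10 do not decide the critical values themselves when $n\ge4$. The bounds $\bar\eta$ and $\bar\lambda$ come from compactness and are not explicit. Finally, Theorem 8 concerns only the attainment of a prescribed residual, and it covers neither variant CH nor general directions.
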